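# Counting Non-null Hypotheses Without a Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small pilot experiment can give a lower confidence bound on the number of effects above a threshold, provided that the noise distribution is known. We show that four replicates per hypothesis remove this requirement at constant cost. Our estimator is conservative even when every hypothesis has its own arbitrary noise distribution. If the noise happens to be Gaussian, it attains the known-noise sample complexity bound of Brennan, Vinayak and Jamieson up to a constant, for every distribution of effect sizes, threshold and accuracy. The result follows from a linear stability inequality whose exact threshold we determine: giving up the noise model costs essentially one replicate. With three replicates the cost can be exponential. Finally, with $2s+8$ replicates, any count that can be certified from $s$ replicates under known Gaussian noise can be certified without that assumption, using a constant factor more hypotheses.

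## 1 Introduction

A pilot experiment can count effects that it is too weak to identify, but it does so by trusting its noise model. Brennan, Vinayak and Jamieson (2020), whom we cite as BVJ, showed how to turn one noisy statistic per hypothesis into a conservative estimate of the fraction of effects above any threshold. Their method attributes to the effects all the variation that the assumed noise does not explain.

For example, suppose that a scientist screens many genes, none of which has an effect, and models the noise as $\mathcal N(0,1)$ when it is really $\mathcal N(0,1.1)$. The data have exactly the law that the model predicts for effects drawn from $\mathcal N(0,0.1)$. As the screen grows, a consistent estimator will certify that half of the genes have positive effects. BVJ found that the theoretical variance did not fit their own *Drosophila* data, and they close by proposing to learn the noise together with the effects.

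Replicates carry information about the noise, but there is a reason to doubt that a few can replace a model. With arbitrary noise, $t$ replicates may reveal only $t$ moments of the effect distribution, whereas counting depends on all of it. We show that this obstacle disappears when the noise is in fact Gaussian. Four replicates then verify the model precisely enough that the count is as accurate as if the model had been assumed.

### 1.1 Problem Statement

Let $\Pi_*$ be any distribution over probability laws on $\mathbb R$. Independently for $i=1,\dots,n$, we draw an unobserved law $Q_i\sim\Pi_*$ and observe $t$ independent replicates
$$X_{i1},\dots,X_{it}\sim Q_i .$$
Fix a scale $b>0$, and let $Z$ denote an independent standard normal variable. The *effect size* $m(Q)$ is the unique median of $X+bZ$ for $X\sim Q$. If the noise is symmetric, this is the center of symmetry, whatever the value of $b$. Asymmetric noise requires some convention, and the mean is unavailable because arbitrarily rare outliers can change it (Bahadur and Savage, 1956).

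Write $\nu_\Pi$ for the law of $m(Q)$ when $Q\sim\Pi$, and put $\nu_*=\nu_{\Pi_*}$. The target is
$$\zeta_{\nu_*}(\gamma)=\nu_*((\gamma,\infty)).$$
An estimator is *conservative at level $\alpha$* if it exceeds the target with probability at most $\alpha$.

We require conservativeness for every $\Pi_*$. We measure accuracy at the *Gaussian instances* $(\nu,\sigma)$, in which $Q=\mathcal N(\mu,\sigma^2)$ with $\mu\sim\nu$. The benchmark is an experiment that knows the noise and averages $s$ replicates. Its test statistic has CDF
$$F_{\nu,s}(y)=\int\Phi\big(\sqrt s\,(y-\mu)/\sigma\big)\,\nu(d\mu),$$
and we allow any real $s>0$.

### 1.2 Contributions

- We give an estimator that is conservative under arbitrary noise and, with four replicates, matches the bound of BVJ at every Gaussian instance (Theorem 2.1). For bounded effects, it competes with every conservative estimator that knows the noise and sees one replicate (Corollary 2.3).
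- We prove that the law of $t\ge4$ replicates controls $F_{\nu,s}$ with a constant-factor loss when $s<t-1-\sigma^2/b^2$, and that this threshold is exact (Theorem 2.2).
- We exhibit a two-spike counting problem that takes polynomially many hypotheses with four replicates and exponentially many with three (Section 2.3).
- We show that with $2s+8$ replicates, every bounded statistic of the benchmark experiment has a counterpart that is valid under arbitrary noise and has comparable second moment. The leading factor 2 is necessary. This covers sparse and unbounded effects (Section 3).

### 1.3 Related Work

**Known Noise.** Minimizing a functional over a confidence set for the data distribution goes back at least to Donoho (1988). Meinshausen and Rice (2006) apply this idea to $p$-values, BVJ to effect sizes, and Ignatiadis and Wager (2022) to empirical Bayes estimands. Efron (2007) and Carpentier and Verzelen (2019) allow an unknown variance but retain the Gaussian form.

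**Repeated Measurements.** Kotlarski (1967) identified an unknown noise law from replicates. Later work provides rates, sometimes matching those for known noise (Delaigle et al., 2008; Capitao-Miniconi et al., 2024), and confidence bands (Kato et al., 2021). These methods assume additive noise that is independent of the effect and has the same law for all units. Here the noise may vary arbitrarily with the hypothesis and its effect.

**Arbitrary Noise.** For Bernoulli measurements, the worst-case Wasserstein error with $t$ replicates is at least of order $1/t$, however large $n$ is (Tian et al., 2017; Vinayak et al., 2019). Liu (2027) obtains minimax rates under a variance bound. Uniform accuracy is therefore impossible for fixed $t$, which is why our accuracy guarantees are instance-wise.

**Identifiability from Grouped Samples.** The closest results are qualitative. Vandermeulen and Scott (2019) prove that four observations per group determine a finite mixture of linearly independent laws, and that three may not. Newman (2026) extends such determinedness results to general mixing laws and unrestricted competitors. The role of the number four in identification is thus known, and our three-replicate construction adapts the moment matching of Vandermeulen and Scott. Identification does not say how much accuracy is lost in an ill-posed problem. To our knowledge, the constant-factor comparisons and their thresholds are new.

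## 2 Estimating Effect Sizes Without a Noise Model

Let $P_\Pi=\int Q^{\otimes t}\,\Pi(dQ)$ be the law of one row of the data. We write $P_\nu$ for this law at the Gaussian instance $(\nu,\sigma)$, and $\widehat P_n$ for the empirical law of the rows. Let $\mathcal A$ consist of the intersections of at most $t+3$ closed half-spaces in $\mathbb R^t$, and put
$$\|P-P'\|_{\mathcal A}=\sup_{A\in\mathcal A}|P(A)-P'(A)|.$$

This class has finite VC dimension. The VC and bounded differences inequalities (Devroye and Lugosi, 2001, Chapters 2–4) give a constant $c_t$ such that, for every $\Pi_*$,
$$\mathbb P\big(\|\widehat P_n-P_{\Pi_*}\|_{\mathcal A}>\tau_{\alpha,n}\big)\le\alpha,\qquad \tau_{\alpha,n}=\frac{c_t}{\sqrt n}+\sqrt{\frac{\log(1/\alpha)}{2n}}.\tag{1}$$
Our estimator applies the template of BVJ to all mixing laws:
$$\widehat\zeta_n(\gamma)=\inf\big\{\zeta_{\nu_\Pi}(\gamma):\ \|P_\Pi-\widehat P_n\|_{\mathcal A}\le\tau_{\alpha,n}\big\},\tag{2}$$
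with $\inf\emptyset=1$. It uses neither a noise family nor a variance.

### 2.1 Main Results

Define
$$s_*=t-1-\frac{\sigma^2}{b^2},\qquad d_s(\gamma,\varepsilon)=\inf_{\nu:\ \zeta_\nu(\gamma)\le\zeta_{\nu_*}(\gamma)-\varepsilon}\|F_{\nu,s}-F_{\nu_*,s}\|_\infty .$$
Unless stated otherwise, constants depend only on $t$, $s$ and $b/\sigma$.

**Theorem 2.1.** *For every $\Pi_*$,*
$$\mathbb P\big(\exists\gamma:\ \widehat\zeta_n(\gamma)>\zeta_{\nu_*}(\gamma)\big)\le\alpha .$$
*Suppose further that $\Pi_*$ is a Gaussian instance $(\nu_*,\sigma)$, that $t\ge4$, and that $0<s<s_*$. Then with probability at least $1-\delta$, we have $\zeta_{\nu_*}(\gamma)-\widehat\zeta_n(\gamma)\le\varepsilon$ for all $\gamma$ and $\varepsilon\in(0,\zeta_{\nu_*}(\gamma)]$ such that*
$$n\ge\frac{C\log(4/\alpha\delta)}{d_s(\gamma,\varepsilon)^2}.\tag{3}$$

When $t=4$ and $b\ge\sigma$, we may take $s=1$. Then (3) is the bound in Theorem 2.1 of BVJ, multiplied by $C$. The constant does not depend on $\nu_*$, $\gamma$ or $\varepsilon$, even though $d_s$ can be exponentially small in $1/\varepsilon$. This uniformity comes from the following inequality.

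**Theorem 2.2.** *(a) If $t\ge4$ and $0<s<s_*$, then for every $\Pi$ and every Gaussian instance $(\nu,\sigma)$,*
$$\|F_{\nu_\Pi,s}-F_{\nu,s}\|_\infty\le C\,\|P_\Pi-P_\nu\|_{\mathcal A}.\tag{4}$$
*(b) If $s>s_*$, or if $t\le3$ and $s>0$, then (4) holds for no finite $C$, even with total variation distance on the right.*

Inequality (4) concerns the whole effect distribution, so it applies equally to functionals other than the count.

**Remark 2.1 (Symmetric noise).** Suppose the noise is assumed symmetric but is otherwise arbitrary, and restrict (2) to mixtures of symmetric laws. The estimator no longer involves $b$, so we may take $b/\sigma$ as large as we like in the analysis. Theorem 2.1 then holds for every $s<t-1$, with $C$ depending only on $t$ and $s$.

**Remark 2.2 (Nearly Gaussian noise).** The accuracy guarantee persists if $P_{\Pi_*}$ is within $c\,d_s(\gamma,\varepsilon)$ of a Gaussian instance in $\|\cdot\|_{\mathcal A}$. To see this, apply (4) at that instance, both to $\Pi_*$ and to each feasible $\Pi$.

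### 2.2 Comparison with Other Estimators

Four replicates allow some $s>2$ when $b>\sigma$. For bounded effects, this surplus lets (2) compete with any estimator, including one designed for the particular $\nu_*$.

**Corollary 2.3.** *Let $t=4$, $b>\sigma$, $\alpha=\delta\le1/4$ and $\eta\in(0,1)$. Consider a Gaussian instance with $\nu_*$ supported in $[\gamma-M\sigma,\gamma+M\sigma]$. Suppose that some estimator, using one observation from each of $N$ hypotheses, is conservative at level $\delta$ under $\mathcal N(0,\sigma^2)$ noise and has error at most $\varepsilon$ at $\nu_*$ with probability at least $1-\delta$. If $n\ge C(M,\eta,b/\sigma)\,N$, then with probability at least $1-\delta$,*
$$\zeta_{\nu_*}(\gamma)-\widehat\zeta_n(\gamma)\le\varepsilon+\eta\,\zeta_{\nu_*}(\gamma).$$

*Proof Sketch.* We multiply an alternative by a Gaussian window. This turns closeness of the CDFs at $s>2$ into $\chi^2$ closeness at $s=1$, which limits every estimator. Appendix B has the proof. ∎

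### 2.3 Four Replicates Versus Three

Consider the two-spike Gaussian instance of BVJ,
$$\nu_*=(1-\zeta_*)\delta_0+\zeta_*\delta_{\gamma_*},\qquad 0<\gamma_*\le\sigma.\tag{5}$$

**Corollary 2.4.** *Let $t=4$, $b\ge\sigma$ and $\alpha=\delta$. Under (5), with probability at least $1-\delta$,*
$$\widehat\zeta_n(0)\ge\tfrac12\zeta_*\ \text{ if }\ n\ge\frac{C\sigma^4\log(2/\delta)}{\zeta_*^2\gamma_*^4},\qquad \widehat\zeta_n(\tfrac12\gamma_*)\ge\tfrac12\zeta_*\ \text{ if }\ n\ge\frac{C\sigma^8\log(2/\delta)}{\zeta_*^2\gamma_*^8}.$$

The first rate is the one that BVJ obtain with known noise. The second has no polynomial counterpart with one replicate fewer.

**Lemma 2.5.** *Let $t\le3$ and $0<\zeta_*\le1/5$, and let $\gamma_*/\sigma$ be sufficiently small. Suppose that an estimator at the threshold $\gamma_*/2$ is conservative at level $1/4$ for every $\Pi$, and reports at least $\zeta_*/2$ with probability at least $3/4$ under (5). Then*
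$$n\ge c\exp\big(\sigma^2/(13\gamma_*^2)\big).$$

Corollary 2.4 is proved in Appendix B. Lemma 2.5 and Theorem 2.2(b) are proved in Appendix C.

### 2.4 Proof of Theorems 2.1 and 2.2(a)

Rescaling preserves $\mathcal A$, so all proofs take $\sigma=1$. Write $N_\mu=\mathcal N(\mu,1)$. For a function $k$ of $j\le t$ variables, which we call a kernel, put $Q[k]=\int k\,dQ^{\otimes j}$. Let $\|k\|_*$ be the least constant such that
$$|Pk-P'k|\le\|k\|_*\|P-P'\|_{\mathcal A}$$
for all probability laws $P,P'$ on $\mathbb R^t$. This seminorm is invariant under translations.

**Lemma 2.6.** *Let $t\ge4$ and $0<s<s_*$. There are bounded kernels $k$ on $\mathbb R^t$ and $p$ on $\mathbb R^4$, both with finite seminorm, such that $N_\mu[p]=0$ for all $\mu$ and*
$$\big|\Phi\big(\sqrt s\,(y-m(Q))\big)-Q[k_y]\big|\le Q[p]\tag{6}$$
*for every law $Q$ and every $y$. Here $k_y(x)=k(x_1-y,\dots,x_t-y)$.*

*Proof Sketch.* Stein's identity gives quadratic equations in $Q$ that all the $N_\mu$ satisfy. The sum of their squares is a quartic $Q[p]$, which bounds a *squared* distance from $Q$ to the Gaussian family. To avoid losing a square root, we need a kernel $k$ whose error is of second order in that distance. We construct one by matching both the value and the influence function of the target at every $N_\mu$. Appendix A has the proof. ∎

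Integrating (6) gives $|F_{\nu_\Pi,s}(y)-P_\Pi k_y|\le P_\Pi p$. At a Gaussian instance, $P_\nu p=0$ and hence $F_{\nu,s}(y)=P_\nu k_y$. Therefore
$$|F_{\nu_\Pi,s}(y)-F_{\nu,s}(y)|\le|P_\Pi k_y-P_\nu k_y|+(P_\Pi p-P_\nu p)\le(\|k\|_*+\|p\|_*)\,\|P_\Pi-P_\nu\|_{\mathcal A}.$$
This is Theorem 2.2(a).

By (1), $\Pi_*$ is feasible in (2) with probability at least $1-\alpha$, which proves conservativeness. With probability at least $1-\delta$, every feasible $\Pi$ satisfies $\|P_\Pi-P_{\Pi_*}\|_{\mathcal A}\le\tau_{\alpha,n}+\tau_{\delta,n}$. At a Gaussian instance, (4) then gives
$$\|F_{\nu_\Pi,s}-F_{\nu_*,s}\|_\infty\le C'\sqrt{\log(4/\alpha\delta)/n}.$$
Under (3) with $C>C'^2$, the right side is less than $d_s(\gamma,\varepsilon)$. Hence $\zeta_{\nu_\Pi}(\gamma)>\zeta_{\nu_*}(\gamma)-\varepsilon$ for every feasible $\Pi$. ∎

**Remark 2.3 (Computation).** Given a working value of $\sigma$, one can avoid the optimization over $\Pi$. Run the convex program of BVJ for $F_{\nu,s}$, with center $y\mapsto\widehat P_nk_y$ and radius $\widehat P_np+(\|k\|_*+\|p\|_*)\tau_{\alpha,n}$. By (1) and (6), the result is conservative for every $\Pi_*$. It satisfies (3) when the working model is correct.

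## 3 Applications to Pilot Experiments

The distance between CDFs is a weak benchmark when effects are rare and large. A scientist who expects such effects would use a statistic suited to them. With a few more replicates, any such statistic can be made valid under arbitrary noise.

**Theorem 3.1.** *Let $s\ge1$ be an integer, $b\ge\sigma$ and $t\ge2s+8$. For every measurable $h:\mathbb R\to[-1,1]$ there is a kernel $\tilde h$ on $\mathbb R^t$, with $|\tilde h|\le C$, such that*
$$Q[\tilde h]\le\mathbb E\,h\big(m(Q)+\sigma Z/\sqrt s\big)\qquad\text{for every law }Q.$$
*For $Q=\mathcal N(\mu,\sigma^2)$, equality holds and*
$$Q[\tilde h^2]\le C\,\mathbb E\,h^2\big(\mu+\sigma Z/\sqrt s\big).$$
*If $t<2s$, the statement is false for every finite $C$.*

**Corollary 3.2.** *Let $s,b,t$ be as above and $\delta\le1/4$. Fix any $\nu_*$, $\gamma$ and $\zeta_0>0$. Suppose that an estimator, using $s$ replicates from each of $N$ hypotheses, is conservative at level $\delta$ under $\mathcal N(0,\sigma^2)$ noise and reports at least $\zeta_0$ with probability at least $1-\delta$ at $(\nu_*,\sigma)$. Then there is an estimator, using $t$ replicates from each of*
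$$n\le C\big(N+\log(1/\delta)\big)$$
*hypotheses, that has the same guarantee at $(\nu_*,\sigma)$ and is conservative at level $\delta$ for every $\Pi$.*

Both results are proved in Appendix D. Unlike (2), this estimator is tuned to the anticipated instance, as in a power calculation. Its conservativeness holds whether or not the anticipation is right.

## 4 Discussion and Future Work

BVJ name the parametric form of the noise as their key assumption. For Gaussian noise, we have shown that four replicates make this assumption unnecessary for validity, at a constant cost in sample size. We still assume that hypotheses are independent and that replicates are conditionally independent. A disturbance shared by all replicates of one hypothesis counts as part of its effect.

Several questions remain. We have not optimized the constants or evaluated the estimator numerically. The threshold $s_*$ is exact for (4), but we do not decide the endpoint, and particular counting problems may allow a larger $s$. We also do not know the best additive constant in $2s+8$, or which other noise families admit a linear inequality like (4).

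## References

- Bahadur, R. R. and Savage, L. J. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1956.
- Barbour, A. D. Stein's method for diffusion approximations. *Probab. Theory Related Fields* 84, 1990.
- Brennan, J., Vinayak, R. K., and Jamieson, K. Estimating the number and effect sizes of non-null hypotheses. *ICML*, 2020.
- Capitao-Miniconi, J., Gassiat, É., and Lehéricy, L. Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014, 2024.
- Carpentier, A. and Verzelen, N. Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47, 2019.
- Delaigle, A., Hall, P., and Meister, A. On deconvolution with repeated measurements. *Ann. Statist.* 36, 2008.
- Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- Donoho, D. L. One-sided inference about functionals of a density. *Ann. Statist.* 16, 1988.
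- Efron, B. Size, power and false discovery rates. *Ann. Statist.* 35, 2007.
- Ignatiadis, N. and Wager, S. Confidence intervals for nonparametric empirical Bayes analysis. *JASA* 117, 2022.
- Kato, K., Sasaki, Y., and Ura, T. Robust inference in deconvolution. *Quant. Econ.* 12, 2021.
- Kotlarski, I. On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20, 1967.
- Le Cam, L. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- Liu, Y. Replication counts for estimating a distribution of means. arXiv:2612.50815, 2027.
- Meinshausen, N. and Rice, J. Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.* 34, 2006.
- Newman, M. On rigidity of infinite exchangeable sequences. arXiv:2610.18992, 2026.
- Sion, M. On general minimax theorems. *Pacific J. Math.* 8, 1958.
- Tian, K., Kong, W., and Valiant, G. Learning populations of parameters. *NeurIPS*, 2017.
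- Vandermeulen, R. A. and Scott, C. D. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47, 2019.
- Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

## A Proof of Lemma 2.6

### A.1 Useful Lemmas

Let $\varphi_v$ be the $\mathcal N(0,v)$ density, and let $\varphi=\varphi_1$. Define
$$\chi(x)=\sqrt{2\pi(1+b^2)}\,\big(\Phi(x/b)-\tfrac12\big),\qquad J=\chi*\varphi .$$
Then $J$ is odd and $J'(u)=e^{-u^2/(2(1+b^2))}$. The effect size $m(Q)$ is the root of the strictly decreasing function $v\mapsto Q\chi(\cdot-v)$.

For smooth $g$, put $\|g\|_{BV}=\sup|g|+\int|g'|$. The representation $g(u)=g(-\infty)+\int g'(v)1\{u\ge v\}\,dv$ shows that, for at most $t+3$ affine functions $\ell_i$,
$$\Big\|\prod_ig_i\circ\ell_i\Big\|_*\le\prod_i\|g_i\|_{BV}.\tag{7}$$

The first lemma measures the departure of $Q$ from the Gaussian family. It uses the Ornstein–Uhlenbeck solution of Stein's equation (Barbour, 1990).

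**Lemma A.1.** *Fix $0<a<b^2$, and allow constants to depend on $a$. There is a bounded kernel $p_0$ on $\mathbb R^4$, with $\|p_0\|_*<\infty$, such that $D(Q)=Q[p_0]$ is nonnegative, translation invariant, and zero at every $N_\mu$. There is also a $c_0>0$ with the following property. If $D=D(Q)\le c_0$, then for some $z$, the signed measure $r=Q-N_z$ and the function $e(v)=r\chi(\cdot-v)$ satisfy*
$$\|r*\varphi_a\|_2\le C\sqrt D,\qquad|e(v)|\le C(1+|v-z|)\sqrt D,\qquad|m(Q)-z-e(z)|\le CD.\tag{8}$$

*Proof.* **The quadratic equations.** Let $B=Q*\varphi$. For smooth $h$ and $\lambda\in[0,1]$, let $h_\lambda=h*\varphi_{1-\lambda^2}$, with $h_1=h$. Define
$$\Delta_h(z)=\big(Qh(\cdot-z)-h_0(0)\big)B(z)-2B'(z)\int_0^1Qh_\lambda'\big(\lambda(\cdot-z)\big)\,d\lambda .$$
If $Q=N_\mu$, then
$$Qh(\cdot-z)=h_0(\mu-z),\qquad Qh'_\lambda(\lambda(\cdot-z))=h_0'(\lambda(\mu-z)),\qquad2B'(z)=(\mu-z)B(z).$$
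The fundamental theorem of calculus therefore gives $\Delta_h\equiv0$.

Write $h^y=\varphi_a(\cdot-y)$ and $\|\Delta\|^2=\int(\Delta^2+\Delta'^2)$, and set
$$D(Q)=\Big(\int B\,dQ-\varphi_3(0)\Big)^2+\|\Delta_\chi\|^2+\int\|\Delta_{h^y}\|^2\,dy.$$
This is nonnegative and translation invariant, and it vanishes at every $N_\mu$.

**The kernel.** The first term has kernel $(\varphi(x_1-x_2)-\varphi_3(0))(\varphi(x_3-x_4)-\varphi_3(0))$, which is covered by (7).

Both $\Delta_h(z)$ and $\Delta_h'(z)$ are integrals of
$$Q\big[h_\lambda^{(i)}(\lambda(x_1-z))\,\varphi^{(j)}(x_2-z)\big]$$
against fixed finite signed measures on $(\lambda,i,j)\in[0,1]\times\{0,1,2\}^2$. Square, integrate over $z$, and substitute $z=x_2-v$. The kernel of $\|\Delta_h\|^2$ is then a finite signed mixture of the functions
$$\int\varphi^{(j)}(v)\,\varphi^{(j')}(x_4-x_2+v)\;h_\lambda^{(i)}\big(\lambda(x_1-x_2+v)\big)\,h_{\lambda'}^{(i')}\big(\lambda'(x_3-x_2+v)\big)\,dv .$$
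The first factor is integrable. For $h=\chi$, the other three have uniformly bounded $BV$ norms, so the kernel is bounded and (7) bounds its seminorm.

For $h=h^y$, we first integrate the last two factors over $y$. Up to sign, this gives a derivative of a Gaussian density with variance in $[2a,2a+2]$, evaluated at the difference of their arguments. So (7) applies again. All the integrals converge absolutely, uniformly in $x$.

**The distance bounds.** Let $z$ maximize $B$. Then $B'(z)=0$, and $B(z)\ge\int B\,dQ\ge\varphi_3(0)/2$ if $c_0$ is small. At this point,
$$\Delta_h(z)=B(z)\,rh(\cdot-z).$$
Since $\sup\Delta^2\le\|\Delta\|^2$, we obtain $e(z)^2+\|r*\varphi_a\|_2^2\le CD$.

The function $\chi'$ is a multiple of $\varphi_a*\varphi_{b^2-a}$. Cauchy–Schwarz therefore gives $\sup|e'|\le C\sqrt D$, and the second bound in (8) follows.

Finally, $Q\chi(\cdot-v)=J(z-v)+e(v)$. For small $c_0$, this function changes sign on $[z-1,z+1]$. Hence $m=m(Q)$ lies in that interval and $J(m-z)=e(m)$, which gives $|m-z|\le C\sqrt D$. The last bound in (8) follows from $J(u)=u+O(u^2)$ and $|e(m)-e(z)|\le C\sqrt D\,|m-z|$. ∎

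The second lemma describes functions that can be estimated without bias from Gaussian observations. Let $S\subseteq\{1,\dots,t\}$ have at least two elements. A *cluster function* on $\mathbb R^S$ with margin $\kappa\in(0,1)$ is a function
$$K(w)=R(Aw)\,e^{-|Aw|^2/2}\,\Phi(\ell^\top w),$$
where $R$ is a polynomial, $A$ has at most $t+2$ rows, $\ell$ may be zero, and
$$|Aw|^2+(\ell^\top w)^2\le(1-\kappa)|w|^2,\qquad|Aw|^2\ge\kappa\max_{i,j\in S}(w_i-w_j)^2.\tag{9}$$

**Lemma A.2.** *Let $K$ be a cluster function and let $0<a\le\kappa$. There is a bounded continuous kernel $k$ such that*
$$K=k*\varphi^{\otimes S},\qquad\|k\|_*\le C,\qquad k=k^\flat*\varphi_a^{\otimes S}\ \text{ with }\ |k^\flat(x)|\le Ce^{-|Ax|^2/4}.$$
*Moreover, write any law as $Q=N_z+r$ and expand $Q[k]$ in powers of $r$. The terms of degree at least two total at most $C\|r*\varphi_a\|_2^2$ in absolute value. The constants depend only on $t$, $\kappa$, $a$, and bounds on the degree and coefficients of $R$.*

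*Proof.* Append the row $\ell^\top$ to $A$ to form $\bar A$. For $0\le v\le1+a$, the matrix $I-v\bar A\bar A^\top$ has eigenvalues in $[\kappa^2,1]$. Let $\phi^v$ be the centered Gaussian density with this covariance.

Choose a polynomial $\tilde R$ such that $\tilde R(\partial_\xi)\phi^0(\xi,\xi_0)=R(\xi)e^{-|\xi|^2/2}\varphi(\xi_0)$, and put
$$G_v(\xi,\xi_0)=\int_{-\infty}^{\xi_0}\tilde R(\partial_\xi)\phi^v(\xi,u)\,du .$$
Then $K(w)=G_0(\bar Aw)$. Covariances add under convolution, so $k(x)=G_1(\bar Ax)$ and $k^\flat(x)=G_{1+a}(\bar Ax)$ satisfy the two convolution identities. The eigenvalue bounds give $|G_v(\xi,\xi_0)|\le Ce^{-|\xi|^2/4}$.

The function $G_1$ is the distribution function of a finite signed measure, whose density is a combination of derivatives of $\phi^1$. Thus $k$ is a finite signed mixture of indicators of sets $\{x:\bar Ax\ge u\}$. These sets belong to $\mathcal A$, so $\|k\|_*\le C$.

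For the last claim, put $f=N_z*\varphi_a$ and $\rho=r*\varphi_a$. Both are bounded by $\varphi_a(0)$, and
$$Q[k]=\int k^\flat(x)\prod_{j\in S}(f+\rho)(x_j)\,dx.$$
In a term with at least two factors $\rho$, keep two of them, bound the others by constants, and integrate out their variables using (9). What remains is at most
$$C\iint|\rho(x)||\rho(x')|\,e^{-c(x-x')^2}dx\,dx'\le C\|\rho\|_2^2.\qquad∎$$

### A.2 Construction of the Kernel

By translation invariance, it suffices to prove (6) at $y=0$. Put $\psi(\mu)=\Phi(-\sqrt s\mu)$. We first specify $K=k*\varphi^{\otimes t}$ and then recover $k$.

**Matching the influence function.** For $w\in\mathbb R^t$, let $\bar w$ be the average of $w_2,\dots,w_t$, and let $u=w_1-\bar w$. For a small $\beta>0$, define
$$V(w)=\exp\Big(-\beta\,\frac{t-1}{t-2}\sum_{j\ge2}(w_j-\bar w)^2\Big),\qquad q(v)=1-e^{-\beta v^2},$$
$$L(\mu,v)=\psi'(\mu)J(v)+(t-1)\Big(\psi(\mu)-\psi\big(\mu+\tfrac v{t-1}\big)e^{-\beta v^2}\Big),$$
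and
$$\begin{aligned}K(w)=V(w)\Big[&\psi(\bar w)+q(w_1-w_2)\,q(w_1-w_3)\,L(\bar w,u)\\&+(w_1-w_2)(w_1-w_3)\big(1-q(u)^2\big)\int_0^1(1-\lambda)L_{vv}(\bar w,\lambda u)\,d\lambda\Big].\end{aligned}$$

Since $L(\mu,0)=L_v(\mu,0)=0$, Taylor's formula gives $K(\mu\mathbf 1+v\mathbf e_1)=\psi(\mu)+L(\mu,v)$.

For $j\ge2$, the point $w=\mu\mathbf 1+v\mathbf e_j$ has $w_1=w_2$ or $w_1=w_3$. Only the first term survives, so $K(w)=\psi(\mu+\frac v{t-1})e^{-\beta v^2}$. It follows that
$$K(\mu\mathbf 1)=\psi(\mu),\qquad\sum_{j=1}^tK(\mu\mathbf 1+v\mathbf e_j)=t\psi(\mu)+\psi'(\mu)J(v).\tag{10}$$

**Decomposition into cluster functions.** Expand the factors $q$, $L$ and $L_{vv}$, using $1-q(u)^2=2e^{-\beta u^2}-e^{-2\beta u^2}$. Recall that $\psi'$ is a Gaussian function and that $J(u)$ is an affine function of $\Phi(u/\sqrt{1+b^2})$. Each resulting term therefore has the form $R(Aw)e^{-|Aw|^2/2}\Phi(\ell^\top w)$, possibly integrated over $\lambda$. The factor $V$ supplies $t-1$ rows of $A$, and the other factors supply at most three.

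Every term contains $V$ and a Gaussian factor in $u$, $w_1-w_2$ or $w_1-w_3$, with two exceptions. Apart from these, the second condition in (9) thus holds on all $t$ coordinates, uniformly in $\lambda$.

The first exception is a multiple of $V(w)\psi(\bar w)$, for which the condition holds on $S=\{2,\dots,t\}$. The second is $V(w)\psi'(\bar w)J(u)$, which we split as
$$V(w)\psi'(\bar w)J(w_1)-V(w)\psi'(\bar w)\,\bar w\int_0^1J'(w_1-\lambda\bar w)\,d\lambda .$$
The integrated part has a positive definite Gaussian exponent on $\mathbb R^t$. The other part is $J(w_1)K^0(w_2,\dots,w_t)$, where $K^0=V\psi'(\bar w)$ has a positive definite Gaussian exponent on $\mathbb R^{t-1}$.

It remains to check the first condition in (9). In every term, its left side is at most $C\beta|w|^2$ plus one of the forms
$$s(\bar w+\theta u)^2\quad\Big(0\le\theta\le\frac1{t-1}\Big),\qquad\quad s\bar w^2+\frac{(w_1-\lambda\bar w)^2}{1+b^2}\quad(0\le\lambda\le1).$$
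The first form is at most $\frac s{t-1}|w|^2$, because $\theta^2+\frac{(1-\theta)^2}{t-1}\le\frac1{t-1}$ for $0\le\theta\le2/t$.

For the second form, the assumption $s<s_*$ lets us choose $b_1<b$ with $s+b_1^{-2}<t-1$. By Cauchy–Schwarz, $(w_1-\lambda\bar w)^2\le(1+b_1^2)(w_1^2+b_1^{-2}\bar w^2)$. The form is therefore at most
$$\frac{1+b_1^2}{1+b^2}\,w_1^2+(s+b_1^{-2})\bar w^2\le(1-c)\big(w_1^2+(t-1)\bar w^2\big)\le(1-c)|w|^2.$$

For small $\beta$, all these terms, including $K^0$, thus have a common margin $\kappa>0$. Fix $0<a<\min(\kappa,b^2)$ and apply Lemma A.2 to each of them. The resulting kernels depend continuously on $\lambda$ and have uniform bounds, so we may integrate them.

To the term $J(w_1)K^0$ we assign the kernel $\chi(x_1)k^0(x_2,\dots,x_t)$, where $k^0$ is the kernel of $K^0$. This product is a finite signed mixture of indicators of intersections of at most $t+2$ half-spaces. Adding all the kernels gives a bounded continuous $k$ with $k*\varphi^{\otimes t}=K$ and $\|k\|_*<\infty$.

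### A.3 The Error Bound

Let $D=D(Q)$ be as in Lemma A.1. Suppose first that $D\le c_0$, and take $z,r,e$ from that lemma. We expand $Q[k]$ in powers of $r$.

**Degree zero.** By (10), this term is $\psi(z)$.

**Degree one.** This term is $r\Gamma$, where $\Gamma(x)$ is the sum over $j$ of the mean of $k$ when coordinate $j$ equals $x$ and the others are independent draws from $N_z$. By (10),
$$(\Gamma*\varphi)(z+v)=t\psi(z)+\psi'(z)J(v).$$
Convolution with $\varphi$ is injective on bounded continuous functions, so $\Gamma=t\psi(z)+\psi'(z)\chi(\cdot-z)$. Since $r$ has total mass zero, the term equals $\psi'(z)e(z)$.

**Higher degrees.** Lemma A.2 and (8) bound these terms by $CD$, except for the terms of $Q[\chi\otimes k^0]$ that have $r$ in the first coordinate and in exactly one other. In such a term, at least one coordinate of $k^0$ is integrated against $N_z$, and $|(k^0)^\flat(x)|\le Ce^{-c|x|^2}$. The term is therefore at most
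$$|e(0)|\cdot Ce^{-cz^2}\|r*\varphi_a\|_2\le C(1+|z|)e^{-cz^2}D\le CD.$$

We have shown that $Q[k]=\psi(z)+\psi'(z)e(z)+O(D)$. By (8) and Taylor's formula, $\psi(m(Q))$ has the same expansion. Hence
$$|\psi(m(Q))-Q[k]|\le CD .$$
If $D>c_0$, this inequality holds because $\psi$ and $k$ are bounded. Taking $p=Cp_0$ proves Lemma 2.6. ∎

## B Proofs of Corollaries 2.3 and 2.4

**Lemma B.1.** *Let $0<\lambda<s$, and let $g(\mu)=R(\mu-\mu_0)e^{-\lambda(\mu-\mu_0)^2/2}$, where $R$ has degree at most $d$ and coefficients bounded by $A$. Then*
$$\Big|\int g\,d(\nu-\nu')\Big|\le C(d,\lambda,s)\,A\,\|F_{\nu,s}-F_{\nu',s}\|_\infty .$$

*Proof.* The function $g$ is a combination of derivatives of $\varphi_{1/\lambda}(\cdot-\mu_0)$. Replacing the variance $1/\lambda$ by $1/\lambda-1/s$ gives a function $h$ with $g=h*\varphi_{1/s}$ and $\int|h'|\le CA$. The integral in question equals $-\int h'\,(F_{\nu,s}-F_{\nu',s})$. ∎

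*Proof of Corollary 2.3.* Take $\gamma=0$, and write $\zeta_*=\zeta_{\nu_*}(0)$ and $f_*=\nu_**\varphi$. We may assume that $\varepsilon+\eta\zeta_*<\zeta_*$. Constants here also depend on $M$ and $\eta$.

The given estimator distinguishes $\nu_*$ from every $\nu'$ with $\zeta_{\nu'}(0)<\zeta_*-\varepsilon$, with both error probabilities at most $\delta$. By data processing, every such $\nu'$ satisfies
$$\mathrm{KL}(\nu'*\varphi\,\|\,f_*)\ge c\log(1/\delta)/N.\tag{11}$$
For $\nu'=\delta_0$ the left side is at most $M^2/2$, so $\log(1/\delta)/N\le C$.

Fix $s\in(2,s_*)$ and $\lambda\in(1,s-1)$. Let $\nu$ satisfy $\zeta_\nu(0)\le\zeta_*-\varepsilon-\eta\zeta_*$, and put $\Delta=\|F_{\nu,s}-F_{\nu_*,s}\|_\infty$. By Theorem 2.1, it suffices to show that $\Delta^2\ge c\log(1/\delta)/N$. By the preceding paragraph, we may assume that $\Delta$ is below a small constant.

Choose $d$ large enough that the window
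$$\omega(\mu)=e^{-\lambda\mu^2/2}\sum_{i=0}^d\frac{(\lambda\mu^2/2)^i}{i!}\in(0,1]$$
is at least $1-\eta/2$ on $[-M,M]$. Put $\xi=\omega\cdot(\nu-\nu_*)$. Lemma B.1 gives $|\xi(\mathbb R)|\le C\Delta<\eta/2$. Thus $\nu'=(\nu_*+\xi)/(1+\xi(\mathbb R))$ is a probability law, and
$$\zeta_{\nu'}(0)\le\frac{\zeta_*-\varepsilon-\eta\zeta_*/2}{1+\xi(\mathbb R)}<\zeta_*-\varepsilon .$$

Completing the square in $\varphi(y-\mu)\omega(\mu)$ and applying Lemma B.1, with $1+\lambda$ in place of $\lambda$, gives
$$|\xi*\varphi(y)|\le C\Delta\,(1+|y|)^{2d}\exp\Big(-\frac{\lambda y^2}{2(1+\lambda)}\Big).$$
Since $f_*(y)\ge\varphi(|y|+M)$ and $\lambda/(1+\lambda)>1/2$, we get $\int(\xi*\varphi)^2/f_*\le C\Delta^2$. Hence $\chi^2(\nu'*\varphi\,\|\,f_*)\le C\Delta^2$. This divergence bounds the one in (11), which completes the proof. ∎

*Proof of Corollary 2.4.* The polynomials
$$R_2(w)=w(2-w),\qquad R_4(w)=w^2(2w-1)(5-4w)$$
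vanish at $0$ and equal one at $1$. They satisfy $R_2(w)\le1\{w>0\}$ and $R_4(w)\le1\{w>\frac12\}$. For the latter, $R_4\le0$ outside $[\frac12,\frac54]$, and on that interval its four linear factors are nonnegative and sum to $4$.

Let $g(\mu)=R_d(\mu/\gamma_*)e^{-s\mu^2/4}$, where $s\gamma_*^2\le1$. If $\nu$ has mass at most $\zeta_*/2$ above the corresponding threshold, then
$$\int g\,d(\nu_*-\nu)\ge\big(e^{-1/4}-\tfrac12\big)\zeta_* .$$
Lemma B.1 now gives
$$d_s(0,\tfrac12\zeta_*)\ge c\,\zeta_*\gamma_*^2,\qquad d_s(\tfrac12\gamma_*,\tfrac12\zeta_*)\ge c\,\zeta_*\gamma_*^4.\tag{12}$$
Apply Theorem 2.1 with $s=1$. ∎

## C Proofs of the Lower Bounds

### C.1 Three Replicates

Consider the signed measures $Q_w=(1-w)N_0+wN_{\gamma_*}$. Let $W$ take the values $-1,\ 0,\ \frac14,\ 3$ with respective probabilities
$$\tfrac3{10}\zeta_*,\qquad1-5\zeta_*,\qquad\tfrac{256}{55}\zeta_*,\qquad\tfrac1{22}\zeta_* .$$
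Direct calculation gives $\mathbb EW=\mathbb EW^2=\mathbb EW^3=\zeta_*$, as for a Bernoulli variable with mean $\zeta_*$. Since $Q_w^{\otimes t}$ is a polynomial of degree $t\le3$ in $w$, we have $\mathbb EQ_W^{\otimes t}=P_{\nu_*}$.

The measures $Q_0$ and $Q_{1/4}$ are probability laws. The density of $Q_{-1}$ is negative only for $x>\gamma_*/2+\gamma_*^{-1}\log2$, and that of $Q_3$ only for $x<\gamma_*/2-\gamma_*^{-1}\log\frac32$. Each negative part has mass at most
$$2\Phi\big(\gamma_*/2-\gamma_*^{-1}\log\tfrac32\big)\le Ce^{-1/(13\gamma_*^2)}.$$
Replace these two measures by their normalized positive parts, and let $\Pi$ be the resulting law of $Q_W$. Then
$$\mathrm{TV}(P_\Pi,P_{\nu_*})\le Ce^{-1/(13\gamma_*^2)}.\tag{13}$$

We also have $Q_w\chi(\cdot-\gamma_*/2)=(2w-1)J(\gamma_*/2)$. For $w\in\{-1,0,\frac14\}$ this is at most $-c\gamma_*$, so it stays negative after the replacement when $\gamma_*$ is small. Hence $\zeta_{\nu_\Pi}(\gamma_*/2)\le\zeta_*/22$.

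An estimator as in Lemma 2.5 reports at least $\zeta_*/2$ with probability at most $1/4$ under $\Pi$, and at least $3/4$ under (5). So $n\,\mathrm{TV}(P_\Pi,P_{\nu_*})\ge1/2$, and (13) proves the lemma.

For any fixed $s>0$, (12) shows that the left side of (4) is at least $c\zeta_*\gamma_*^4$ when $\gamma_*$ is small. Letting $\gamma_*\to0$ in (13) proves Theorem 2.2(b) for $t\le3$. ∎

### C.2 Sharpness of the Threshold $s_*$

Let $t\ge4$, and suppose that (4) holds with total variation distance. Put $T(x)=(1-|x|)_+$, and let $r$ be the signed measure with density $-T'$.

Take a finitely supported $\nu$ and any function $\theta$ on its support. For small $\eta>0$, each $Q_\mu=N_\mu+\eta\theta(\mu)r$ is a probability law. Let $\Pi$ be the law of $Q_\mu$ when $\mu\sim\nu$, and put $\xi=\theta\nu$.

The implicit function theorem gives $m(Q_\mu)=\mu+\eta\theta(\mu)\,r\chi(\cdot-\mu)+o(\eta)$. With $\psi(\mu)=\Phi(-\sqrt s\mu)$, it follows that
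$$F_{\nu_\Pi,s}(0)-F_{\nu,s}(0)=\eta\int\Psi\,d\xi+o(\eta),\qquad\Psi(\mu)=\psi'(\mu)\int T(x)\chi'(x-\mu)\,dx .$$
On the other hand, expanding $Q_\mu^{\otimes t}$ and using sufficiency of the average of $t-1$ Gaussian observations gives
$$\|P_\Pi-P_\nu\|_1\le2t\eta\,\|\xi*\varphi_{1/(t-1)}\|_1+O(\eta^2).$$
Letting $\eta\to0$, we obtain $|\int\Psi\,d\xi|\le C\|\xi*\varphi_{1/(t-1)}\|_1$ for every finitely supported signed measure $\xi$.

By the Hahn–Banach theorem, $\Psi=h*\varphi_{1/(t-1)}$ for some bounded $h$. Both sides extend to entire functions, so $|\Psi(iv)|\le Ce^{(t-1)v^2/2}$ for real $v$. But the definition of $\Psi$ gives
$$|\Psi(iv)|=c\,e^{(s+b^{-2})v^2/2}\,\Big|\int T(x)e^{-x^2/(2b^2)}e^{ixv/b^2}dx\Big| .$$
If $s+b^{-2}>t-1$, the Fourier transform of $T(x)e^{-x^2/(2b^2)}$ must have Gaussian decay. That function would then be real analytic, which is impossible because it is nonzero and compactly supported. This completes the proof of Theorem 2.2(b). ∎

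## D Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Let $k$, $p_0$ and $D$ be the objects of Appendix A for four replicates and a one-replicate benchmark. They exist because $b\ge1$. Put $j=2s+5$ and $g(\mu)=e^{-s\mu^2/(2j)}$, so that $g^j$ is a multiple of $\varphi_{1/s}$.

**A localized second-order approximation.** Write $g=W*\varphi$, where $W$ is a positive multiple of $\varphi_{j/s-1}$. For a law $Q$ and a point $y$, define
$$g_y=g(m(Q)-y),\qquad G_y=QW(\cdot-y),\qquad R_y=-\int W'(v)\,Q[k_{y+v}]\,dv .$$
Integrating (6) gives $|R_y-g_y|\le CD$. The variance of $W$ exceeds $a$, so (8) gives $|G_y-g_y|\le C\sqrt D$ when $D\le c_0$. This last bound is trivial when $D>c_0$.

Now put
$$T_y=G_y^j+jG_y^{j-1}(R_y-G_y),$$
which is the mean of a kernel in $j+3\le t$ variables. Taylor's formula for $x\mapsto x^j$ gives
$$|g_y^j-T_y|\le CD\,\big(g_y^{j-2}+G_y^{j-2}\big).\tag{14}$$

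**Bounding the error by a kernel.** Choose $\theta\in(\frac s{j+1},\frac sj)$, and let $U(x)=e^{-\theta x^2/2}$. Then $W\le CU$, so $G_y\le C\,QU(\cdot-y)$.

Write $m=m(Q)$. Since $\Phi(-1)<1/4$, the definition of $m$ implies that $Q$ gives mass at least $1/4$ to each of $[m-b,\infty)$ and $(-\infty,m+b]$. Thus
$$I_Q=\big\{y:\ Q([y-b,\infty))\ge\tfrac18,\ \ Q((-\infty,y+b])\ge\tfrac18\big\}$$
is a compact interval containing $m$. If $y$ lies to its right, then $Q([m-b,y-b))\ge1/8$, and so
$$QU(\cdot-y)\ge\tfrac18e^{-\theta(|m-y|+b)^2/2}\ge c\,g_y .$$
The same bound holds to its left.

To handle $y\in I_Q$, define the possibly empty interval
$$I(x)=\Big[\max_{i\le s+1}x_i-b,\ \min_{s+2\le i\le2s+2}x_i+b\Big].$$
For independent draws from $Q$, it contains $I_Q$ with probability at least $8^{-(2s+2)}$. Define a bounded kernel in $j-2$ variables by
$$\Lambda(x)=\int|h(y)|\prod_{i=1}^{j-2}U(x_i-y)\,dy+\min\Big(1,\int_{I(x)}|h|\Big).$$
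Multiply (14) by $|h(y)|$ and integrate, using $\int_{I_Q}|h|\,g_y^{j-2}dy\le C\min(1,\int_{I_Q}|h|)$. This gives
$$\Big|(h*\varphi_{1/s})(m)-\sqrt{\tfrac s{2\pi}}\int h(y)T_y\,dy\Big|\le C_1\,Q[\Lambda]\,Q[p_0].$$

Let $\tilde h$ be the kernel of the integral term on the left, minus $C_1\Lambda\otimes p_0$. It satisfies the required inequality, with equality at every $N_\mu$. If the factors $W$ occupy the first coordinates, then $|\tilde h|\le C\Lambda\le C$.

**The second moment.** By Cauchy–Schwarz, with $X$ a vector of independent draws from $N_\mu$,
$$N_\mu[\Lambda^2]\le2\,(h^2*\varphi_{1/s})(\mu)\int\frac{\big(N_\mu U^2(\cdot-y)\big)^{j-2}+\mathbb P(y\in I(X))}{\varphi_{1/s}(y-\mu)}\,dy .$$
The two terms in the numerator are at most
$$\exp\Big(-\frac{(j-2)\theta}{1+2\theta}(y-\mu)^2\Big)\qquad\text{and}\qquad\Phi(b-|y-\mu|)^{s+1}.$$
The choice $\theta>s/(j+1)$ gives $(j-2)\theta/(1+2\theta)>s/2$. The integral is therefore bounded independently of $\mu$.

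**Necessity of $t\ge2s$.** Suppose that the statement holds for some $t$. Take $h=-1_{[2L,2L+1]}$, and let $Q$ be uniform on $[L-1,L+1]$. As $L\to\infty$, we have $Q[\tilde h]\le-e^{-sL^2/2-O(L)}$. Cauchy–Schwarz gives
$$Q[\tilde h]^2\le N_0[\tilde h^2]\,\big(1+\chi^2(Q\|N_0)\big)^t\le e^{-2sL^2+tL^2/2+O(L)}.$$
Comparing the exponents yields $t\ge2s$. ∎

*Proof of Corollary 3.2.* We follow the classical approach to testing against a convex set in Hellinger distance (Le Cam, 1986). Put $f_*=\nu_**\varphi_{1/s}$, and define
$$\mathcal F=\{\nu*\varphi_{1/s}:\ \zeta_\nu(\gamma)<\zeta_0\},\qquad\rho^2=\inf_{f\in\mathcal F}\int\big(\sqrt f-\sqrt{f_*}\big)^2 .$$
The given estimator tests $f_*$ against each $f\in\mathcal F$ with both error probabilities at most $\delta$. Sufficiency of the average and multiplicativity of the Hellinger affinity give $(1-\rho^2/2)^N\le2\sqrt{\delta(1-\delta)}$. Hence
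$$\rho^2\ge c\min\{1,\ \log(1/\delta)/N\}.\tag{15}$$

Consider the objective $\int(f_*-f)h-\frac12\int f_*h^2$. For each $f\in\mathcal F$, the choice $h=(\sqrt{f_*}-\sqrt f)/(\sqrt{f_*}+\sqrt f)$ makes it at least $\rho^2/2$. The objective is affine and $L^1$-continuous in $f$ on the convex set $\mathcal F$. It is concave and weakly upper semicontinuous in $h$ on the weakly compact convex set $\{|h|\le1\}\subset L^2(f_*)$.

Under these conditions, the minimax theorem of Sion (1958) exchanges the infimum and the maximum. So a single $h$ satisfies
$$\int(f_*-f)h\ \ge\ \Delta:=\tfrac12\Big(\rho^2+\int f_*h^2\Big)\qquad\text{for all }f\in\mathcal F.$$

Take $\tilde h$ from Theorem 3.1, and put $Y_i=\tilde h(X_{i1},\dots,X_{it})-\int f_*h+\Delta$. These variables are bounded by a constant. If $\zeta_{\nu_\Pi}(\gamma)<\zeta_0$, then $\mathbb EY_i\le0$ under $\Pi$. At $(\nu_*,\sigma)$, we have $\mathbb EY_i=\Delta$ and $\mathbb EY_i^2\le C\Delta$.

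Choose a small constant $\lambda>0$ with $|\lambda Y_i|\le1/2$. Report $\zeta_0$ if $\prod_i(1+\lambda Y_i)\ge1/\delta$, and report zero otherwise. By Markov's inequality, this estimator is conservative at level $\delta$ for every $\Pi$. At $(\nu_*,\sigma)$,
$$\mathbb E(1+\lambda Y_i)^{-1}\le1-\lambda\Delta+2\lambda^2\,\mathbb EY_i^2\le1-\lambda\Delta/2 .$$
The probability of reporting zero is therefore at most $\delta^{-1}e^{-n\lambda\rho^2/4}$. By (15), this is at most $\delta$ for some $n\le C(N+\log(1/\delta))$. ∎
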